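# Hardness of Reinforcement Learning with Partial $q^\pi$-Realizability: A Proof without PCPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi and Tan showed that finding a $0.05$-optimal policy is NP-hard even when every policy in a greedy comparison class has a linear action-value function. Their proof starts from Håstad's inapproximability theorem for Max-3SAT, and therefore depends on the PCP theorem. We give a short reduction from ordinary 3-SAT. The agent writes a bit string, the string determines a polynomial over a small prime field, and the reward is the fraction of field elements that are roots. Counting roots gives the gap, and linear realizability follows from one identity. The proof applies to every fixed $\epsilon<1$, with deterministic transitions and returns in $[0,1]$. The same instance gives their lower bound for softmax policies under the randomized exponential time hypothesis, without the polylogarithmic loss in the exponent.

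## 1 Introduction

The computational cost of reinforcement learning (RL) with linear features depends on which value functions the features represent. If they represent $q^\pi$ for every policy $\pi$, efficient planning with a simulator is possible [YHA+22]. If they represent only the optimal values, the problem is hard [KLLM22, KLL+23].

Karimi and Tan [KT25] introduced *partial $q^\pi$-realizability*. Here the features represent $q^\pi$ for each $\pi$ in a given class $\Pi$, and the learner competes with the best member of $\Pi$. Their main theorem is that this problem is NP-hard for greedy classes. They also give a conditional exponential lower bound for softmax classes.

**Motivating Question.** The reward in [KT25] is the fraction of clauses that an assignment satisfies. Violating one of $m$ clauses costs only $1/m$, so the constant gap has to come from the theory of probabilistically checkable proofs (PCPs), through [Hås01].

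> *Can the MDP create the gap itself, while keeping its action values linear?*

**Main Contributions.** We show that it can. We keep the binary tree and the stage-dependent policies of [KT25], and replace the reward and the realizability features. This simplifies the proof in three ways.

1. **No inapproximability theorem is used.** The NP-hardness proof needs only the NP-hardness of 3-SAT, Bertrand's postulate, and the bound on the number of roots of a polynomial.
2. **Realizability takes one calculation.** It covers both policy classes, and replaces the bookkeeping of undecided clauses, the backward induction and the separate softmax argument.
3. **The softmax case uses the same instance.** Bounded-occurrence gap formulas and McDiarmid's inequality are not needed. The only further ingredient is the standard sparsification lemma.

The new reward uses polynomial fingerprinting, a classical technique [Fre79, Lip90]. The idea of deriving hardness of approximation from a one-pass verifier with little memory is due to Condon [Con93]. Our contribution is to use the memory contents of such a verifier as realizability features. Appendix A gives further context.

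## 2 Preliminaries

**Markov Decision Process.** An episodic MDP has a horizon $H$, a state space partitioned into stages $\mathcal S_1,\dots,\mathcal S_H$, an initial state $s_1$, actions $\mathcal A=\{0,\dots,\kappa-1\}$, and rewards in $[0,1]$. We write $v^\pi(s)$ for the expected total reward collected by $\pi$ from $s$. For $s\in\mathcal S_h$, we write $q_h^\pi(s,a)$ for the same quantity when the first action is $a$.

The learner has a generative model: it can query the transition, reward and features at any state-action pair. Since there are exponentially many states, it returns a policy as a program that computes or samples an action at a given state. Its time bound covers both producing this program and running it on a state. The reductions in [KT25] also execute the returned policy.

**3-SAT and the Randomized Exponential Time Hypothesis.** A 3-CNF formula is a conjunction of clauses with at most three literals each. Deciding its satisfiability, the problem 3-SAT, is NP-hard [Coo71]. The following hypothesis is used only for Theorem 3.2.

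**Definition 2.1 (rETH [DHM+14]).** For some $c>0$, 3-SAT on $n$ variables has no randomized algorithm with running time $2^{cn}$ and error probability at most $1/3$.

## 3 Problem Statement and Main Results

### 3.1 Problem Statement and Definitions

The problems are those of [KT25, Section 3.1].

**Definition 3.1 (Partial $q^\pi$-realizability).** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. An MDP is partially $q^\pi$-realizable under $\Pi$ if each $\pi\in\Pi$ and $h\in[H]$ admit a vector $\theta_h\in\mathbb R^d$ with
$$q_h^\pi(s,a)=\langle\phi(s,a),\theta_h\rangle\qquad\text{for all }(s,a)\in\mathcal S_h\times\mathcal A.$$

**Definition 3.2 ($\epsilon$-optimality relative to $\Pi$).** A policy $\pi$, which need not belong to $\Pi$, is $\epsilon$-optimal if
$$v^\pi(s_1)\ge\sup_{\hat\pi\in\Pi}v^{\hat\pi}(s_1)-\epsilon.$$

**Definition 3.3 (Greedy and softmax policy sets).** Let $\phi':\mathcal S\times\mathcal A\to\mathbb R^{d'}$ be a second feature map, called the policy set parametrization (PSP). A vector $\theta'\in\mathbb R^{d'}$ gives action $a$ at state $s$ the score $\langle\phi'(s,a),\theta'\rangle$. The greedy policy takes the action of highest score, breaking ties toward the lowest index. The softmax policy takes each action with probability proportional to the exponential of its score. As $\theta'$ ranges over $\mathbb R^{d'}$, these policies form the sets $\Pi^g$ and $\Pi^{sm}$.

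> **Complexity Problem gLinear-$\kappa$-RL**
>
> *Input:* Access to features $\phi,\phi'$ and to a $\kappa$-action MDP that is partially $q^\pi$-realizable under $\Pi^g$, with $H=\Theta(d^{1/3})$ and $\exp(\Theta(d^{1/3}))$ states.
>
> *Goal:* Return a deterministic policy that is $\epsilon$-optimal relative to $\Pi^g$.

The problem **sLinear-$\kappa$-RL** has $\Pi^{sm}$ in place of $\Pi^g$, and the returned policy may be stochastic.

### 3.2 Main Results: Hardness under $\Pi^g$ and $\Pi^{sm}$

**Theorem 3.1 (NP-hardness under $\Pi^g$).** *Fix $\kappa\ge2$ and $0\le\epsilon<1$. Then gLinear-$\kappa$-RL is NP-hard. In particular, it has no deterministic algorithm running in time $\mathrm{poly}(d,d',H)$ unless $\mathrm P=\mathrm{NP}$.*

This contains [KT25, Theorem 3.1], which is the case $\epsilon\le0.05$. Like the instances there, ours have deterministic transitions and a single deterministic reward in $[0,1]$ at the end of the episode. For such instances the range of $\epsilon$ is best possible, because every policy is $1$-optimal.

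**Theorem 3.2 (Hardness under $\Pi^{sm}$).** *Fix $\kappa\ge2$ and $0\le\epsilon<1$. If rETH holds, sLinear-$\kappa$-RL has no randomized algorithm with running time $\exp(o(d^{1/3}))$ and error probability at most $1/10$.*

This contains [KT25, Theorem 3.2], which excludes time $\exp(o(d^{1/3}/\mathrm{polylog}\,d))$ for sufficiently small $\epsilon$. Its proof is in Appendix B.

Refutations of the exponential time hypothesis were announced in late 2026; see [MIT26, DL26]. We neither use nor assess them. If they are correct, Theorem 3.2 is vacuous, as is its original version. Theorem 3.1 is unaffected, and so is the unconditional reduction behind Theorem 3.2 (Proposition B.1).

## 4 Proof of Theorem 3.1

### 4.1 An Overview of the Proof

**Step-1: Construction of $M_\psi$.** We turn a formula $\psi$ into affine equations in Boolean variables and make their residuals the coefficients of a polynomial. This polynomial vanishes everywhere if all the equations hold, and at few points otherwise. Each of its values is affine in the agent's bits, so the contributions of past and future actions separate. That separation gives realizability.

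**Step-2: From a learner to a SAT algorithm.** We run the returned policy and check whether its bits solve the equations.

### 4.2 Step-1: Polynomial Construction of $M_\psi$

Fix an integer $k\ge2/(1-\epsilon)$. Let $\psi$ be a 3-CNF formula with $n$ variables and $m\ge1$ clauses. Set
$$H=n+2m,\qquad p=\text{the least prime}\ge kH^{3/2},\qquad d=p^2,\qquad d'=H.$$
Then $p>3$ and $p\ge km$. Bertrand's postulate says that $[N,2N]$ contains a prime for every integer $N\ge1$. Hence $d=\Theta(H^3)$, and trial division finds $p$ in time $\mathrm{poly}(H)$.

We describe actions $0$ and $1$. If $\kappa>2$, each further action is a copy of action $0$, with the same transition, reward and features.

#### 4.2.1 Design of the MDP Structure

**States, Actions, and Transitions.** Let $\mathcal S_h=\{0,1\}^{h-1}$, so that $s_1$ is the empty string. Action $a\in\{0,1\}$ appends the bit $a$ to the state. The $H$-th action completes a string $x\in\{0,1\}^H$ and ends the episode. There are $2^H-1=\exp(\Theta(d^{1/3}))$ states.

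**Certificates.** Read the first $n$ bits of $x$ as a truth assignment, and the rest as two slack bits for each clause. For $j\in[m]$, put
$$L_j(x)=(\text{number of true literals in clause }j)+x_{n+2j-1}+x_{n+2j}-3.$$
Each literal has value $x_i$ or $1-x_i$, so $L_j$ is affine in $x$. Its values lie in $\{-3,\dots,2\}$.

Call $x$ a *certificate* if $L_j(x)=0$ for all $j$. Two slack bits can bring a clause's count to exactly $3$ if and only if the clause has a true literal. Thus a certificate exists if and only if $\psi$ is satisfiable.

**Rewards.** Only the last action is rewarded. It earns $R(x)$, where
$$F_t(x)=\sum_{j=1}^m L_j(x)\,t^{j-1}\in\mathbb F_p\quad(t\in\mathbb F_p),\qquad R(x)=\frac1p\,\bigl|\{t\in\mathbb F_p:F_t(x)=0\}\bigr|.$$

**Lemma 4.1 (Reward gap).** *If $x$ is a certificate, then $R(x)=1$. Otherwise $R(x)<1/k$.*

*Proof.* For a certificate, all coefficients $L_j(x)$ vanish. Otherwise some $L_j(x)$ is nonzero, and it remains nonzero modulo $p$ because $|L_j(x)|\le3<p$. Then $F_t(x)$ is a nonzero polynomial in $t$ of degree less than $m$. It has fewer than $m\le p/k$ roots. ∎

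#### 4.2.2 Design of the PSP Features $\phi'$

For $s\in\mathcal S_h$ and $a\in\{0,1\}$, let $\phi'(s,a)=a\,e_h$, where $e_h$ is the $h$-th unit vector of $\mathbb R^H$. At stage $h$, the greedy policy writes $1$ exactly when $\theta'_h>0$. The softmax policy writes $1$ with probability $e^{\theta'_h}/(\kappa-1+e^{\theta'_h})$. In both cases the distribution of the bit depends on the stage but not on the state.

Suppose that $x$ is a certificate, and take $\theta'_h=\lambda(2x_h-1)$ for all $h$, with $\lambda>0$. The greedy policy writes $x$. The softmax policy writes $x$ with probability tending to $1$ as $\lambda\to\infty$. Therefore
$$\psi\text{ satisfiable}\quad\Longrightarrow\quad\sup_{\pi\in\Pi^g}v^\pi(s_1)=\sup_{\pi\in\Pi^{sm}}v^\pi(s_1)=1.\tag{1}$$

#### 4.2.3 Design of the Realizability Features $\phi$ and Weights $\theta_h$

Index the $d=p^2$ coordinates by pairs $(t,z)\in\mathbb F_p^2$. For $s\in\mathcal S_h$ and $a\in\{0,1\}$, let $u=(s,a,0,\dots,0)\in\{0,1\}^H$ and define
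$$\phi(s,a)_{t,z}=\mathbf 1\{F_t(u)=z\}.$$
This completes the instance $M_\psi$. Each transition, reward and feature vector can be computed from $\psi$ in time $\mathrm{poly}(H)$.

**Proposition 4.1.** *For every $\psi$, the MDP $M_\psi$ is partially $q^\pi$-realizable under $\Pi^g\cup\Pi^{sm}$.*

*Proof.* Fix $\pi\in\Pi^g\cup\Pi^{sm}$ and $h\in[H]$. Let $W\in\{0,1\}^H$ consist of $h$ zeros followed by the bits that $\pi$ writes at stages $h+1,\dots,H$. By Section 4.2.2, the distribution of $W$ does not depend on the pair $(s,a)$ at stage $h$. So the vector
$$\theta_h(t,z)=\frac1p\Pr\bigl[F_t(0)-F_t(W)=z\bigr]$$
depends only on $\pi$ and $h$.

Starting from $(s,a)$, the episode ends with the string $u+W$. Since $F_t$ is affine, $F_t(u+W)=F_t(u)+F_t(W)-F_t(0)$. Hence
$$q_h^\pi(s,a)=\frac1p\sum_{t\in\mathbb F_p}\Pr\bigl[F_t(u+W)=0\bigr]=\sum_{t\in\mathbb F_p}\theta_h\bigl(t,F_t(u)\bigr)=\langle\phi(s,a),\theta_h\rangle.\qquad∎$$

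Thus $M_\psi$ is a valid input to both problems, whether or not $\psi$ is satisfiable. The reduction never has to compute $\theta_h$.

### 4.3 Step-2: From a Learner to a SAT Algorithm

**Lemma 4.2.** *Suppose that $\psi$ is satisfiable and that $\pi$ is $\epsilon$-optimal relative to $\Pi^g$ or $\Pi^{sm}$. Then one episode of $\pi$ writes a certificate with probability at least $1/k$.*

*Proof.* Let $X$ be the string written. By the choice of $k$, equation (1) and Lemma 4.1,
$$\frac2k\le1-\epsilon\le v^\pi(s_1)=\mathbb E[R(X)]\le\Pr[X\text{ is a certificate}]+\frac1k.\qquad∎$$

*Proof of Theorem 3.1.* Given $\psi$, run a learner for gLinear-$\kappa$-RL on $M_\psi$, answering its queries from $\psi$. Execute the returned policy for one episode, and accept if it writes a certificate.

If $\psi$ is unsatisfiable, there is no certificate and we reject. If $\psi$ is satisfiable, the episode writes a certificate with positive probability by Lemma 4.2. The policy and the transitions are deterministic, so this probability is $1$.

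The parameters $d,d',H$ and the cost of each query are polynomial in $n+m$. A polynomial-time learner therefore decides 3-SAT in polynomial time. ∎

## 5 Conclusion and Future Work

Hardness under partial $q^\pi$-realizability follows from exact satisfiability and the root bound for univariate polynomials. One instance handles greedy and softmax policies at every fixed accuracy below $1$. Like the construction of [KT25], it uses different features for policies and for values. It does not address their question about the case $\phi'=\phi$.

## Appendix A. Extended Discussion of Related Work

**Linear RL.** The closest work is [KT25], and we know of no other proof of its theorems. Its softmax result starts from the bounded-occurrence gap version of 3-SAT that [KLL+23] used for linear optimal values. The polylogarithmic loss is inherited from the hardness bound for that problem.

**Fingerprints and one-pass verification.** The slack bits come from the textbook reduction of 3-SAT to Subset Sum [Sip12]. The vector $(F_t(x))_t$ is the Reed–Solomon encoding of the residuals $(L_j(x))_j$. Lipton [Lip90] used fingerprints to check computations in small space. Condon [Con93] used one-way proof systems to show that the max word problem for matrices is hard to approximate within any constant factor.

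In that language, $R(x)$ is the acceptance probability of a verifier that draws $t$ at random and reads $x$ once, maintaining a running sum in $\mathbb F_p$. A PCP verifier must read few bits of the proof. Realizability here requires only that the verifier *remember* few bits, which is much easier to arrange.

**Partially observable planning.** Direct gap reductions from 3-SAT are known for partially observable MDPs [LGM01, GMR22]. The reduction in [GMR22] repeats a random clause test, which lengthens the horizon. Fingerprinting keeps the horizon linear in $n+m$, as Theorem 3.2 requires.

## Appendix B. Proof of Theorem 3.2

We first state the reduction without any complexity hypothesis.

**Proposition B.1.** *Fix $\kappa\ge2$ and $0\le\epsilon<1$. Suppose that a randomized algorithm solves sLinear-$\kappa$-RL in time $T(d)$ with error probability at most $1/10$. Then 3-SAT with $n$ variables and $m$ clauses has a randomized algorithm running in time $T(d)\,\mathrm{poly}(n+m)$, where $d=\Theta((n+m)^3)$. It rejects every unsatisfiable formula and accepts each satisfiable formula with probability greater than $2/3$.*

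*Proof.* Run the learner on $M_\psi$. Execute its policy for $2k$ independent episodes, and accept if any of them writes a certificate. An unsatisfiable formula is never accepted. By Lemma 4.2, a satisfiable formula is rejected with probability at most
$$\frac1{10}+\Bigl(1-\frac1k\Bigr)^{2k}\le\frac1{10}+e^{-2}<\frac13.\qquad∎$$

Since rETH measures time in terms of $n$ alone, we pass to formulas with $m=O(n)$ in the usual way. This step concerns exact satisfiability and introduces no gap.

**Lemma B.1 (Sparsification [IPZ01]).** *For every $\eta>0$ there are a constant $C$ and a deterministic algorithm with the following property. Given a 3-CNF formula $\psi$ on $n$ variables, it runs in time $2^{\eta n}\mathrm{poly}(n)$ and outputs at most $2^{\eta n}$ 3-CNF formulas on the same variables. Each has at most $Cn$ clauses, and $\psi$ is satisfiable if and only if at least one of them is.*

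*Proof of Theorem 3.2.* Let $c$ be the constant in rETH, and suppose that a learner runs in time $T(d)=\exp(o(d^{1/3}))$ with error probability at most $1/10$. Apply Lemma B.1 to $\psi$ with $\eta=c/2$. Run the algorithm of Proposition B.1 on each resulting formula, and accept if any run accepts.

If $\psi$ is unsatisfiable, every run rejects. Otherwise one of the formulas is satisfiable, and its run accepts with probability greater than $2/3$.

Every run has $d=\Theta(n^3)$ and so takes time $2^{o(n)}$. The total time is $2^{cn/2+o(n)}$, contradicting rETH. ∎
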